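# From Approximate to Exact Value-Preserving Structure in Continuous Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry discovery in continuous reinforcement learning (RL) returns vector fields that solve the determining equations only approximately. State reduction and equivariant policies require a group, and the learned fields need not generate a finite-dimensional one. We prove that a suitable group is always nearby. Consider a uniformly elliptic controlled diffusion with $C^s$ coefficients on a closed manifold, where $s>2$ is not an integer, and let $n$ be the number of state and action dimensions that transformations can move. Suppose that generators spanning $k$ directions have residual $\varepsilon$. Then the system lies within $C\varepsilon^{s/(s+n-k)}$ of a system that is exactly invariant under a compact Lie group with orbits of dimension at least $k$, and the learned fields are close to generators of this group. The state generators may be nonlinear and noncommuting, and the given system need not have any exact symmetry. The exponent is optimal for all $s$, $n$ and $k$. As a consequence, the optimal value is nearly constant on entire orbits, and an exactly equivariant policy is nearly optimal.

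## 1 Introduction

Symmetry lowers the effective dimension of a learning problem, and the gains are well understood once a group is given [2, 3]. When it is not given, a common strategy is to search for infinitesimal generators by minimizing the residual of the linear equations that exact generators satisfy [4, 5, 6]. Zhang, Yu and Lan [1] develop this strategy for controlled diffusions. Their aim is to find value-preserving structure that may be nonlinear and only approximate, and to use it with a guarantee on policy performance.

Such a search ends with a few vector fields whose residual is small but not zero. These fields need not close under brackets, and their flows can generate an infinite-dimensional group with dense orbits. There is then no quotient on which to learn and no Haar measure with which to average. The theory in [1] does not cover this situation. Its reduction theorem needs exact generators spanning an involutive distribution. Its stability theorem needs a group on all of which the mismatch is small, and its consistency theorem assumes that an exact symmetry exists. This leaves a basic question: *what does a small residual certify about the system?*

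Other guarantees are mainly of two kinds. Some control the learned flows over bounded times [5, 7]. Others recover a symmetry that is assumed to exist, within a finite-dimensional ansatz [8, 9] or a known ambient group [10, 11]. In geometry, Matzner [12] proposed the least residual of the Killing equation as a measure of asymmetry, and Beetle and Wilder [13] proved that the minimizing field is perturbatively stable, with constants depending on a spectral gap. Rigidity estimates such as [14] compare approximate isometries with exact isometries of the same fixed manifold. The closest structural result is Ebin's slice theorem [15], which conjugates the isometry groups of nearby metrics into that of a reference metric. To our knowledge, no earlier result bounds the distance to an exactly symmetric system in terms of the residual of unrestricted vector fields.

We prove such a bound, with the optimal exponent. If generators of rank $k$ have residual $\varepsilon$ in a system $\mathcal M$, then there are a compact Lie group $H$ and an $H$-invariant system $\mathcal M_H$ with

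$$\|\mathcal M-\mathcal M_H\|\le C\varepsilon^{\theta},\qquad \theta=\frac{s}{s+n-k}.$$

The constant is uniform over a Hölder ball of systems and involves no spectral gap. The loss in the exponent is governed by $n-k$, the dimension left after reduction. It comes from small divisors and already occurs on flat tori.

The proof has three parts. A change of coordinates first places all approximate generators within $O(\varepsilon)$ of one compact Lie algebra. This adapts Ebin's slice and the regularity of harmonic coordinates [16] to Itô generators. We next separate the noncommuting part of the generators over increasing time scales, losing only a constant factor at each scale. This uses a uniform Chow theorem, whose rescaling idea comes from [17, 18]. Finally, a determinant estimate on the resonance lattice, of the kind used in Nekhoroshev theory [19], selects a closed subgroup.

## 2 Preliminaries

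**Controlled Diffusions on a Closed Manifold.** Let $\mathcal S$ be a closed connected Riemannian manifold of dimension $d\ge1$. Let $\mathcal A\subset\mathbb R^{m_0}$ be compact, and let $K\subset SO(m_0)$ be a closed connected group preserving $\mathcal A$, with Lie algebra $\mathfrak k$. Write $m$ for the largest dimension of a $K$-orbit in $\mathbb R^{m_0}$, and set $n=d+m$. The group $K$ may be trivial, in which case $n=d$. If $\mathcal A$ is a convex body, then in suitable coordinates this setting covers all affine action generators whose flows preserve $\mathcal A$.

A system is a triple $\mathcal M=(b,Q,r)$ defined on $\mathcal S\times\mathbb R^{m_0}$, with reward $r$ and generators

$$\mathcal L^af=b(\cdot,a)\cdot\nabla f+\tfrac12\operatorname{tr}\big(Q(\cdot,a)\nabla^2f\big).$$

We identify such an operator with its pair of coefficients. Fix a noninteger $s>2$. The class $\mathfrak M^s(B)$ consists of the systems with $\|\mathcal M\|_{C^s}\le B$ and $Q\succeq B^{-1}I$.

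For a discount rate $\beta>0$, the optimal value $V^\star(x)$ is the supremum of $\mathbb E_x\int_0^\infty e^{-\beta t}r\,dt$ over relaxed controls. A randomized Markov policy $\pi$ acts through the averaged generator and reward. Weak solutions exist by uniform ellipticity [20], and our bounds on $V^\pi$ hold for each of them.

**Transformations and Determining Residuals.** A diffeomorphism $g$ and an element $h\in K$ carry $\mathcal M$ to the system $\tilde{\mathcal M}=(g,h)_*\mathcal M$ defined by

$$(\tilde{\mathcal L}^{ha}f)\circ g=\mathcal L^a(f\circ g),\qquad \tilde r(gx,ha)=r(x,a).$$

With $\Gamma$ the Christoffel symbols of the target, the coefficients transform as

$$\tilde b^l\circ g=\mathcal Lg^l+\tfrac12\Gamma^l_{ij}(g)\,Q(dg^i,dg^j),\qquad \tilde Q^{ij}\circ g=Q(dg^i,dg^j).\tag{1}$$

A group of pairs $(g,h)$ that fixes $\mathcal M$ is an exact value-preserving structure in the sense of [1]. For a compact group $H$ of pairs, $\mathcal M_H$ denotes the Haar average of $(g,h)_*\mathcal M$. It is fixed by $H$.

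A generator is a pair $(X,Y)$, where $X$ is a vector field on $\mathcal S$ and $Y\in\mathfrak k$. Its residual $\mathcal R_{\mathcal M}(X,Y)=(R_b,R_Q,R_r)$ is defined by

$$R_b\cdot\nabla+\tfrac12\operatorname{tr}(R_Q\nabla^2)=[X,\mathcal L^a]+\nabla_a\mathcal L^a[Ya],\qquad R_r=Xr+\nabla_ar[Ya].$$

In flat coordinates this gives the residuals of [1]:

$$R_b=\nabla b[X]-(\nabla X)b-\tfrac12\operatorname{tr}(Q\nabla^2X)+\nabla_ab[Ya],$$

$$R_Q=\nabla Q[X]-(\nabla X)Q-Q(\nabla X)^\top+\nabla_aQ[Ya].$$

Curvature only adds a term of order zero in $X$ to $R_b$. The residual is minus the derivative of the transformed system along the flow of $(X,Y)$, and pointwise

$$|\mathcal R_{\mathcal M}(X,0)|\le C\|\mathcal M\|_{C^1}\big(|X|+|\nabla X|+|\nabla^2X|\big).\tag{2}$$

**Norms.** Let $\mu$ be a $K$-invariant probability measure with support $\mathcal A$, and let $\rho$ be its product with normalized volume on $\mathcal S$. Fix $2\le p<\infty$ and $2\le p_1\le\infty$, and put

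$$\|f\|=\big\|\,\|f(x,\cdot)\|_{L^{p_1}(\mu)}\big\|_{L^p(\mathcal S)}.$$

The choice $p=p_1=2$ corresponds to the mean-square loss of [1], for any replay distribution comparable to $\rho$. Constants may depend on all the data fixed in this section.

## 3 Stability of Value-Preserving Structure

We first state the main theorem and then the two results from which it follows. All proofs are in Appendix B.

### 3.1 Approximate Structure as a Small Residual

**Definition 3.1 (Approximate structure of rank $k$).** Let $1\le k\le\min(q,n)$, and let $(X_i,Y_i)$, $1\le i\le q$, be generators with $X_i\in W^{2,p}$. Let $\sigma_k(x,a)$ be the $k$-th largest singular value of the matrix with columns $(X_i(x),Y_ia)$. The generators form an *$\varepsilon$-approximate structure of rank $k$* for $\mathcal M\in\mathfrak M^s(B)$ if, for all $i$,

$$\|\mathcal R_{\mathcal M}(X_i,Y_i)\|\le\varepsilon,\qquad \|X_i\|_{L^2}+|Y_i|\le B,\qquad \|\sigma_k\|_{L^2(\rho)}\ge B^{-1}.$$

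For a single generator, the last condition follows from the normalization $\mathbb E|X|^2=1$ used in [1]. Nothing is assumed about brackets, and the fields may vanish or become dependent on part of the space.

**Theorem 3.2 (Approximate structure is near exact structure).** *For all $B,q,k$ and $\eta>0$ there are $\varepsilon_0,C>0$ with the following property. Suppose that $\mathcal M\in\mathfrak M^s(B)$ has an $\varepsilon$-approximate structure of rank $k$, where $0<\varepsilon\le\varepsilon_0$. Then there is a compact connected Lie group $H$ of pairs $(g,h)$, with $\|g\|_{C^{s+2}}\le C$ and $h\in K$, such that:*

1. *the invariant system $\mathcal M_H$ belongs to $\mathfrak M^s(C)$, and*
$$\|\mathcal M-\mathcal M_H\|\le C\varepsilon^\theta,\qquad\theta=\frac{s}{s+n-k};$$
2. *each $(X_i,Y_i)$ is within $\eta$, in $W^{2,p}\times\mathfrak k$, of a generator of $H$;*
3. *$H$ has an orbit of dimension at least $k$ in $\mathcal S\times\mathcal A$.*

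The group $H$ is generally not the closure of the learned flows. On a torus, for example, an arbitrarily small error in a rational direction can make its flow dense. Averaging over that closure would erase all dependence on the state.

### 3.2 From Nonlinear Generators to a Compact Group

**Theorem 3.3 (Uniform reduction to finite dimensions).** *For every $B$ there are a constant $C$ and a finite list of pairs $(\mathcal S_0,G_0)$, each a smooth closed Riemannian manifold with a compact connected Lie group of isometries, with the following property. Let $\mathcal L=(b,Q)$ be an uncontrolled generator on $\mathcal S$ with $\|\mathcal L\|_{C^s}\le B$ and $Q\succeq B^{-1}I$. Then for one of the pairs there is a diffeomorphism $\Phi:\mathcal S\to\mathcal S_0$ with $\|\Phi^{\pm1}\|_{C^{s+2}}\le C$ such that*

$$\|X-\Pi_0X\|_{W^{2,p}}\le C\,\big\|[X,\Phi_*\mathcal L]\big\|_{L^p}$$

*for all $W^{2,p}$ vector fields $X$ on $\mathcal S_0$. Here $\Pi_0$ is the $L^2$ projection onto the space $\mathfrak g_0$ of generators of $G_0$.*

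Elements of $G_0$ need not preserve $\Phi_*\mathcal L$. This is what allows a uniform constant. An estimate of the distance to the exact symmetries of $\mathcal L$ would degenerate whenever a symmetry is weakly broken.

### 3.3 From Almost Invariance to a Closed Subgroup

**Theorem 3.4 (Selection of a closed subgroup).** *Let $(\mathcal S_0,G_0)$ be one of these pairs, let $G=G_0\times K$, and fix an invariant inner product on its Lie algebra $\mathfrak g$. For all $B,q,k,\eta$ there is $C$ with the following property. Let $v$ be a system on $\mathcal S_0$ with $\|v\|_{C^s}\le B$, and let $0<\varepsilon\le1$. Suppose that $\xi_1,\dots,\xi_q\in\mathfrak g$ satisfy $|\xi_i|\le B$ and $\|\mathcal R_v(\xi_i)\|\le\varepsilon$, and have $\sigma_k\ge B^{-1}$ at some point of $\mathcal S_0\times\mathcal A$. Then some closed connected subgroup $H\subset G$, with Lie algebra $\mathfrak h$, satisfies*

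$$\max_i\operatorname{dist}(\xi_i,\mathfrak h)\le\eta,\qquad\|v-v_H\|\le C\varepsilon^\theta.$$

The main difficulty is that the exponent does not involve $\dim G$. Estimating the residual of a bracket costs one derivative of $v$, so repeated brackets would give a worse exponent. We work instead with products of group elements, for which the errors only add.

## 4 Small Divisors and Optimality of the Exponent

Take $\mathcal S=\mathbb T^d$ and $\mathcal A=K=\mathbb T^m\subset\mathbb C^m$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $m\ge0$. Use angle coordinates $z\in\mathbb T^n$, and put $c=n-k$. For a large integer $N$, define

$$\lambda_j=e_j-Ne_{j+1}\quad(1\le j\le c),\qquad\lambda_{c+1}=e_{c+1},$$

$$b=0,\qquad Q=I,\qquad r(z)=N^{-s}\sum_{j=1}^{c+1}\cos(\lambda_j\cdot z).\tag{3}$$

The direction $(1,N^{-1},\dots,N^{-c},0,\dots,0)$ is orthogonal to the first $c$ frequencies, and its inner product with the last is $N^{-c}$. It therefore has residual at most $N^{-s-c}$, although removing one wave costs order $N^{-s}$. The next theorem shows that no nonlinear symmetry does better, even if the dynamics are changed as well.

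**Theorem 4.1 (The exponent is optimal).** *Let $1\le k\le n$. There is $B$ such that, for every $B'$ and all sufficiently small $\varepsilon$, some $\mathcal M\in\mathfrak M^s(B)$ on these spaces has an $\varepsilon$-approximate structure of rank $k$, with $q=k$, and satisfies*

$$\|\mathcal M-\mathcal M'\|\ge\tfrac15\,\varepsilon^\theta$$

*for every $\mathcal M'\in\mathfrak M^s(B')$ that has $k$ linearly independent generators with zero residual.*

In particular, on these spaces a uniform linear bound holds if and only if $k=n$.

## 5 Guarantees for Values and Policies

Integrating a residual along a flow gives a mismatch bound that grows with the flow time. Theorem 3.2 gives one bound for the whole group, and this bound passes to the control problem.

**Theorem 5.1 (Global value invariance and an equivariant policy).** *Let $p\ge d$ and $p_1=\infty$, and let $\mathcal M$ and $H$ be as in Theorem 3.2. The optimal value $V_H$ of $\mathcal M_H$ is constant on $H$-orbits, and*

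$$\|V^\star-V_H\|_\infty+\sup_{(g,h)\in H}\|V^\star\circ g-V^\star\|_\infty\le C\varepsilon^\theta.$$

*There is a Markov policy with $\pi(\cdot\mid gx)=h_\#\pi(\cdot\mid x)$ for all $(g,h)\in H$ whose value in the original system satisfies*

$$\|V^\star-V^\pi\|_\infty\le C\varepsilon^\theta.$$

*If instead $p=p_1=2$ and $\mu$ is uniform on a convex body in $\mathbb R^{m_0}$, the same conclusions hold with $\theta$ replaced by $2s\theta/(2s+d+m_0)$.*

When $K$ is trivial, both $V_H$ and $\pi$ are functions on the orbit space $\mathcal S/H$, which has dimension at most $d-k$. A small residual thus certifies a global reduction of the state space.

## 6 Conclusion

For uniformly elliptic controlled diffusions on closed manifolds, approximate solutions of the determining equations are close to generators of a compact Lie group that exactly preserves a nearby system. The distance to that system is at most of order $\varepsilon^{s/(s+n-k)}$, and small divisors make this order unavoidable. The residual minimized in symmetry discovery therefore controls both the model error and the policy loss of an exact reduction, without any assumption that the true system is symmetric.

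## A Limitations

The state space is closed and the noise is uniformly elliptic, so systems with noise only in the velocity are not covered. Action generators are restricted to $\mathfrak k$. The constants come from compactness arguments and are not explicit, and we give no algorithm for computing $H$. Theorem 4.1 proves optimality of the model-distance exponent on tori. Particular manifolds may admit a better exponent, and we do not claim that the value and policy exponents are optimal.

## B Proof

### B.1 Proof of Theorem 3.2

We deduce the theorem from Theorems 3.3 and 3.4.

Apply Theorem 3.3 to $\bar{\mathcal L}=\int\mathcal L^a\,d\mu(a)$, and transport $\mathcal M$ and the $X_i$ by the resulting $\Phi$. By (1) and the $C^{s+2}$ bounds on $\Phi^{\pm1}$, this changes all norms in the statement, the ellipticity constant and $\sigma_k$ by bounded factors. Residuals transform in the same way as systems. We may therefore work on $\mathcal S_0$.

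Since $\mu$ is $K$-invariant, $\int\nabla_a\mathcal L^a[Y_ia]\,d\mu(a)=0$. Integrating the residual over $a$ gives $\|[X_i,\bar{\mathcal L}]\|_{L^p}\le C\varepsilon$, and hence

$$\|X_i-\Pi_0X_i\|_{W^{2,p}}\le C\varepsilon.$$

Put $\xi_i=(\Pi_0X_i,Y_i)\in\mathfrak g$. These elements are bounded, and (2) gives $\|\mathcal R_{\mathcal M}(\xi_i)\|\le C\varepsilon$. Singular values are Lipschitz functions of the matrix. So for small $\varepsilon_0$, the $\xi_i$ have $\sigma_k\ge1/C$ at some point $z$.

Apply Theorem 3.4 with a tolerance $\eta'$ to obtain $H$. If $\eta'$ and $\varepsilon_0$ are small enough, then conclusion 2 holds and the projections of the $\xi_i$ onto $\mathfrak h$ still have rank at least $k$ at $z$. This gives conclusion 3. Averaging over a subgroup of $G$ preserves the ellipticity and $C^s$ bounds up to a constant, which gives conclusion 1. Finally, transport back by $\Phi^{-1}$. The constants are uniform because the list of pairs $(\mathcal S_0,G_0)$ is finite. ∎

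### B.2 Proof of Theorem 3.3

Fix $0<\alpha<\min(1,s-2)$. We use the Schauder and $W^{2,p}$ theory of elliptic operators with scalar principal part [21]. The class of operators in the theorem is compact in $C^2$. It therefore suffices to find one pair $(\mathcal S_0,G_0)$ and one constant that serve all members of the class that are $C^2$-close to a given member $\mathcal L_0=(b_0,Q_0)$.

**Step 1: The group.** A $C^2$ diffeomorphism $g$ preserving $\mathcal L_0$ is an isometry of $Q_0^{-1}$, so its derivative is uniformly bounded. For smooth $f$ we have $\mathcal L_0(f\circ g)=(\mathcal L_0f)\circ g$. Two applications of the Schauder estimate then bound $g$ in $C^{4,\alpha}$. These maps thus form a compact group of $C^4$ diffeomorphisms.

By the Bochner–Montgomery theorems, such a group is a Lie group and its action is jointly $C^4$ [22, Ch. V]. A $C^4$ action of a compact Lie group is smooth for some smooth structure compatible with the given $C^4$ structure [23, 24]. Let $G_0$ be the identity component. Let $\mathcal S_0$ be $\mathcal S$ with this new structure and a smooth invariant metric. By (1), $C^2$ convergence of operators has the same meaning on $\mathcal S$ and on $\mathcal S_0$. We now work on $\mathcal S_0$.

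**Step 2: An invariant slice.** Put $DX=[X,\mathcal L_0]$, and let $D_1X$ be its drift component. The operator $D_1$ has principal part $-\frac12\operatorname{tr}(Q_0\nabla^2X)$ and $C^1$ coefficients. It is therefore Fredholm from $W^{2,p}$ to $L^p$, and $D_1X\in C^\alpha$ implies $X\in C^{2,\alpha}$. In particular, a solution of $DX=0$ has a $C^2$ flow, which preserves $\mathcal L_0$. Thus $\ker D=\mathfrak g_0$.

The eigenfields of the connection Laplacian span a dense subspace of $L^p$. Hence some finite sum $F$ of its eigenspaces satisfies $D_1(W^{2,p})+F=L^p$. The space $F$ consists of smooth fields and is $G_0$-invariant. The space $E=D_1^{-1}F\subset C^{2,\alpha}$ is finite-dimensional and invariant, and $DE$ consists of $C^1$ pairs. Define

$$\Sigma=\{(b,Q)\in L^p:\ b\in F,\ \ (b,Q)\perp DE\}.$$

This is a closed invariant subspace.

We claim that the space of $L^p$ pairs is $D(W^{2,p})\oplus\Sigma$. Given a pair, subtract some $DX$ so that its drift lies in $F$, and then subtract its orthogonal projection onto $DE$. The result lies in $\Sigma$. If $DX\in\Sigma$, then $X\in E$ and $DX\perp DE$, so $DX=0$. This proves the claim, and the open mapping theorem gives

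$$\|X\|_{W^{2,p}}\le C_1\operatorname{dist}_{L^p}(DX,\Sigma)\qquad\text{for }X\perp\mathfrak g_0.\tag{4}$$

**Step 3: Moving into the slice.** Let $\mathcal L=(b,Q)$ and $\mathcal L_1=(b_1,Q_1)$ be $C^2$-close to $\mathcal L_0$. We seek a diffeomorphism $\Phi(x)=\operatorname{Exp}_xU(x)$, with $U\in C^{2,\alpha}\cap\mathfrak g_0^\perp$ small, such that

$$\Phi_*\mathcal L-\mathcal L_1\in\Sigma.\tag{5}$$

With an additional unknown $f\in F$, condition (5) consists of the equation

$$\mathcal L\Phi^l+\tfrac12\Gamma^l_{ij}(\Phi)Q(d\Phi^i,d\Phi^j)-(b_1+f)^l(\Phi)=0\tag{6}$$

together with $\operatorname{pr}_{DE}(\Phi_*\mathcal L-\mathcal L_1)=0$. We regard the left side of (6) as a $C^\alpha$ vector field by parallel transport from $\Phi(x)$ to $x$.

Both expressions are $C^1$ functions of $(U,f,\mathcal L,\mathcal L_1)$. In the first, the only nonsmooth function composed with $\Phi$ is $b_1\in C^2$. In the second, a change of variables moves the composition onto the $C^1$ elements of $DE$. Both vanish at $(0,0,\mathcal L_0,\mathcal L_0)$, where the derivative in $(U,f)$ is

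$$(U,f)\longmapsto-\big(D_1U+f,\ \operatorname{pr}_{DE}DU\big)\in C^\alpha\times DE.$$

This map is injective by Step 2. For surjectivity, first match the $C^\alpha$ component using the choice of $F$ and elliptic regularity. Then match the second component by adding an element of $E$ to $U$ and adjusting $f$. Finally subtract the $\mathfrak g_0$ component of $U$.

The implicit function theorem now solves (5). As $\mathcal L,\mathcal L_1\to\mathcal L_0$ in $C^2$, we have $f\to0$ and $\Phi\to\mathrm{id}$ in $C^{2,\alpha}$. The Schauder estimate for (6) bounds $\Phi$ in $C^{3,\alpha}$ in terms of the $C^2$ norms of the two operators. Hence $\Phi\to\mathrm{id}$ in $C^3$, and $\Phi_*\mathcal L\to\mathcal L_0$ in $C^1$.

By smoothing and averaging, we can choose $\mathcal L_1$ smooth, invariant and arbitrarily $C^2$-close to $\mathcal L_0$. Given $\delta>0$, fix such an $\mathcal L_1$ so that $\|\Phi_*\mathcal L-\mathcal L_0\|_{C^1}\le\delta$ for all $\mathcal L$ in a $C^2$ neighborhood of $\mathcal L_0$.

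Now read (6) in the original charts of $\mathcal S$ on the domain. The coefficients of $\mathcal L$ are bounded in $C^s$, while $\Gamma$ and $b_1+f$ are bounded in every $C^t$ on the target. A $C^t$ bound on $\Phi$, for noninteger $t>2$, therefore gives a $C^{\min(t+1,s+2)}$ bound. Iterating bounds $\Phi$ in $C^{s+2}$. Since $\Phi$ is $C^1$-close to the identity, its inverse obeys such a bound too.

**Step 4: The estimate.** Put $\tilde{\mathcal L}=\Phi_*\mathcal L$ and write $X=\xi+X^\perp$ with $\xi=\Pi_0X$. Since $[\xi,\mathcal L_1]=0$,

$$DX^\perp=[X,\tilde{\mathcal L}]-[\xi,\tilde{\mathcal L}-\mathcal L_1]-[X^\perp,\tilde{\mathcal L}-\mathcal L_0].$$

The middle term belongs to $\Sigma$, by (5) and because $\Sigma$ is closed and invariant. By (2) and (4),

$$\|X^\perp\|_{W^{2,p}}\le C_1\|[X,\tilde{\mathcal L}]\|_{L^p}+CC_1\delta\,\|X^\perp\|_{W^{2,p}}.$$

Here $C$ and $C_1$ do not depend on $\delta$. Choosing $\delta=1/(2CC_1)$ completes the proof. ∎

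### B.3 Proof of Theorem 3.4

We work with sequences indexed by $\nu\to\infty$ and often suppress the index. Constants may depend on the subsequence but not on $\nu$.

**Lemma B.1 (Uniform Chow theorem).** *Let $y_1,\dots,y_q$ be bounded sequences in the Lie algebra $\mathfrak a$ of a fixed Lie group, and let $\mathfrak a_\nu$ be the subalgebra that they generate. Along a subsequence there are Lie brackets $[\,,]_\nu\to[\,,]_\infty$ on a fixed space $\mathbb R^D$, and Lie algebra isomorphisms $\phi_\nu:(\mathbb R^D,[\,,]_\nu)\to\mathfrak a_\nu$ converging to a linear map $\phi_\infty$, such that:*

*(a) the vectors $\phi_\nu^{-1}y_i$ converge to generators of $(\mathbb R^D,[\,,]_\infty)$;*

*(b) for every $M$ there is $C$ such that each $\exp\phi_\nu(u)$ with $|u|\le M$ is a product of at most $C$ factors $\exp(ty_i)$ with $|t|\le1$.*

We call a sequence $\phi_\nu(u_\nu)$ *tame* if $u_\nu$ is bounded. The $y_i$ are tame. Brackets of tame sequences are tame, as are their linear combinations with bounded coefficients.

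*Proof.* Lie monomials in $q$ variables are polynomial maps $\mathfrak a^q\to\mathfrak a$. By Hilbert's basis theorem, the module that they generate over the polynomial ring is generated by a finite set $\mathcal W$ of monomials. Evaluated at $(y_i)$, each fixed monomial is therefore a combination of the members of $\mathcal W$ with bounded coefficients.

Among the values of $\mathcal W$, choose a basis of $\mathfrak a_\nu$ of maximal volume. By Cramer's rule, all values of $\mathcal W$ have coordinates of modulus at most one in this basis. So every fixed monomial has bounded coordinates. Pass to a subsequence on which the same monomials are chosen, and let $\phi_\nu$ be the corresponding basis map. The maps $\phi_\nu$, the structure constants and the vectors $u_i=\phi_\nu^{-1}y_i$ are bounded, so we may assume that they converge. Each basis vector is a fixed monomial in the $u_i$. This persists in the limit and proves (a).

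Let $*$ denote the Baker–Campbell–Hausdorff product near $0\in\mathbb R^D$. In the limit algebra, the standard proof of Chow's theorem [25, Ch. 3] gives indices $i_1,\dots,i_D$ and an arbitrarily small $t^0\in\mathbb R^D$ at which

$$\Psi(t)=(t_1u_{i_1})*\dots*(t_Du_{i_D})$$

has invertible derivative. The product is defined on a ball independent of $\nu$, and the corresponding maps $\Psi_\nu$ converge to $\Psi$ in $C^1$ near $t^0$. By the inverse function theorem, the images of $t\mapsto\Psi_\nu(t)*(-\Psi_\nu(t^0))$ contain a fixed ball about $0$ for large $\nu$.

The uniformly bounded homomorphisms $\phi_\nu$ turn these small products into products in the group. This proves (b) on a fixed ball, with $2D$ factors. The identity $\exp y=(\exp(y/j))^j$ gives the general case. ∎

Call $\ell:G\to[0,\infty)$ a *length* if $\ell(gg')\le\ell(g)+\ell(g')$ for all $g,g'$.

**Lemma B.2 (Normal form up to time $R$).** *Let $\ell$ be a sequence of lengths on $G$, and let $R\ge1$ be any sequence. Let $\xi_i\to\bar\xi_i$ in $\mathfrak g$, with $\ell(\exp t\xi_i)\le1$ for $|t|\le1$. Write the algebra generated by the $\bar\xi_i$ as the sum of its semisimple part $\mathfrak j$ and its center. Let $\bar\zeta_i$ be the central component of $\bar\xi_i$, and let $J$ be the compact connected subgroup with Lie algebra $\mathfrak j$.*

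*After passing to a subsequence and conjugating $\ell$ by elements that tend to the identity, there are a fixed closed connected subgroup $L$ commuting with $J$, and elements*

$$\xi_i'=\zeta_i+w_i,\qquad\zeta_i\in\mathfrak z(\mathfrak l),\quad w_i\in[\mathfrak l,\mathfrak l],$$

*such that*

$$\xi_i'\to\bar\zeta_i,\qquad|w_i|\le R^{-1},\qquad\sup_J\ell\le C,\qquad\ell(\exp t\xi_i')\le C(R+|t|)\quad(t\in\mathbb R).$$

*Proof.* **Step 1: The semisimple part.** Apply Lemma B.1 to the $\xi_i$. The limit $\phi_\infty$ is a homomorphism onto the algebra generated by the $\bar\xi_i$. Levi's theorem gives a homomorphism $\iota:\mathfrak j\to(\mathbb R^D,[\,,]_\infty)$ with $\phi_\infty\iota=\mathrm{id}$.

We use two results from the deformation theory of Nijenhuis and Richardson [26, §5]. A homomorphism $\mathfrak j\to\mathfrak a$ with $H^2(\mathfrak j,\mathfrak a)=0$ persists, with a small change, under small changes of the Lie bracket of $\mathfrak a$. If $H^1(\mathfrak j,\mathfrak a)=0$, then every nearby homomorphism is conjugate to it by an element near the identity. Both conditions hold here by Whitehead's lemmas.

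We obtain homomorphisms $\iota_\nu\to\iota$ into $(\mathbb R^D,[\,,]_\nu)$, and $\phi_\nu\iota_\nu=\operatorname{Ad}(g_\nu)|_{\mathfrak j}$ with $g_\nu$ tending to the identity. After conjugating $\ell$, $\xi_i$ and $\phi_\nu$, we may assume that $\phi_\nu\iota_\nu$ is the inclusion. Bounded sequences in $\mathfrak j$ are then tame. Since $J$ is the exponential of a bounded set, $\sup_J\ell\le C$.

Let $L$ be the identity component of the centralizer of $J$. Its Lie algebra is the kernel of the symmetric operator $\sum_j\operatorname{ad}(f_j)^2$, where $(f_j)$ is a basis of $\mathfrak j$. The orthogonal projection $\Pi$ onto $\mathfrak l$ is a polynomial in this operator. Thus $\xi_i'=\Pi\xi_i$ is tame, and it converges to $\Pi\bar\xi_i=\bar\zeta_i$.

**Step 2: Descent through time scales.** Decompose $\xi_i'=\zeta_i+w_i$ relative to the current group $L$, and put $\delta=\max_i|w_i|$. We maintain $\xi_i'\to\bar\zeta_i$ and a sequence $1\le\tau\le R$ such that

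$$\tau\delta\le C,\qquad\ell(\exp t\xi_i')\le C\tau\quad\text{for }|t|\le\tau.\tag{7}$$

Step 1 gives this with $\tau=1$. By subadditivity, (7) implies $\ell(\exp t\xi_i')\le C(\tau+|t|)$ for all $t$. If $\delta\le1/R$ for infinitely many $\nu$, we are done.

Otherwise set $\tau'=\max(\tau,1/\delta)\le R$, so that $1\le\tau'\delta\le C$. After passing to a subsequence and relabeling, $\tau'w_1\to\hat w\ne0$. Let $L_1$ be the identity component of the centralizer of $\hat w$ in $L$. Since $\hat w\in[\mathfrak l,\mathfrak l]$, we have $\dim L_1<\dim L$.

The map $(g,y)\mapsto\operatorname{Ad}(g)y$ from $L\times\mathfrak l_1$ to $\mathfrak l$ is a submersion at $(\mathrm{id},\hat w)$. After conjugating by elements of $L$ that tend to the identity, we may therefore assume that $w_1\in\mathfrak l_1$. This does not affect the bound on $J$.

The skew-symmetric operator $A=\operatorname{ad}(\tau'w_1)$ on $\mathfrak l$ preserves $\mathfrak l_1$ and its orthogonal complement. It tends to zero on the first space and to an invertible map on the second. The two characteristic polynomials thus have coprime limits. By Bézout's identity, the orthogonal projection $\Pi_1$ onto $\mathfrak l_1$ equals $P(A)$ for polynomials $P$ of bounded degree with bounded coefficients. Applying this to $w_1$ shows that $P(0)=1$.

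The central parts $\tau'\zeta_i$ may be unbounded. To handle them, apply Lemma B.1 in $L\times\mathbb R^q$ to the bounded sequences $y_i=(\tau'w_i,e_i)$. The sequences

$$y_i'=P(\operatorname{ad}y_1)y_i=(\tau'\Pi_1w_i,e_i)$$

are tame. The homomorphism $(g,u)\mapsto g\exp(\tau'\sum_iu_i\zeta_i)$ sends $\exp(ty_i)$ to $\exp(t\tau'\xi_i')$, and it sends $\exp(ty_i')$ to $\exp(t\tau'\Pi_1\xi_i')$. Part (b) of the lemma therefore gives

$$\ell(\exp t\,\Pi_1\xi_i')\le C\tau'\qquad\text{for }|t|\le\tau'.$$

We next check that $\bar\zeta_i\in\mathfrak l_1$, so that $\Pi_1\xi_i'\to\bar\zeta_i$. The limits $\bar w_i$ of the $w_i$ commute, because the $\bar\zeta_i$ do. If they all vanish, each $\bar\zeta_i$ is central in $\mathfrak l$. Otherwise $\tau'$ is bounded and $\hat w$ is a multiple of $\bar w_1$. In both cases $\bar\zeta_i$ commutes with $\hat w$.

The component of $\Pi_1\xi_i'$ in $[\mathfrak l_1,\mathfrak l_1]\subset[\mathfrak l,\mathfrak l]$ is an orthogonal projection of $w_i$, so its norm is at most $\delta$. Hence (7) holds for $L_1$, $\Pi_1\xi_i'$ and $\tau'$. The dimension of the group drops at each step, so the procedure terminates. ∎

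*Proof of Theorem 3.4.* Suppose that the theorem fails. Then for each $\nu$ there are data $(v,\xi_i,\varepsilon)$ such that

$$\|v-v_H\|>\nu\,\varepsilon^\theta\tag{8}$$

for every closed connected $H$ with $\max_i\operatorname{dist}(\xi_i,\mathfrak h)\le\eta$. Put $Z=\mathcal S_0\times\mathbb R^{m_0}$ and $Z_0=\mathcal S_0\times\mathcal A$. We may assume that $\xi_i\to\bar\xi_i$. By compactness of $Z_0$, the $\bar\xi_i$ have rank at least $k$ at some point, and hence on a nonempty open subset of $Z$. Define

$$N=\varepsilon^{-1/(s+n-k)}\ge1,\qquad R=\sqrt\nu\,N^{n-k},$$

so that $N^{-s}=\varepsilon^\theta$ and $\varepsilon R=\sqrt\nu\,\varepsilon^\theta$.

Since $G$ acts by isometries, it acts on systems as on sections of a tensor bundle, and it preserves $\|\cdot\|$. Hence $\ell(g)=\|gv-v\|/\varepsilon$ is a length with $\ell(\exp t\xi_i)\le|t|$. Apply Lemma B.2. Its conjugations replace $v$ by $g_\nu v$, with $g_\nu$ tending to the identity, and we undo this at the end.

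Let $T$ be the identity component of the center of $L$. Since $R\to\infty$, we have $\zeta_i\to\bar\zeta_i\in\mathfrak t$.

**Step 1: Frequency truncation.** Let $\kappa_N$ be the central convolution kernel of $\psi(\sqrt{-\Delta_G}/N)$, where $\psi$ is real, smooth, supported in $[-1,1]$ and equal to one near zero. Littlewood–Paley theory on compact manifolds [27] gives

$$\|\kappa_N\|_{L^1}\le C,\qquad\Big|\int_G\kappa_Nf-f(\mathrm{id})\Big|\le CN^{-s}\|f\|_{C^s(G)}.$$

Put $v_N=\int_G\kappa_N(g)\,gv\,dg$, and let $u=(v_N)_J$ be its average over $J$. Applying the second estimate to $g\mapsto(gv)(z)$ gives $|v-v_N|\le CN^{-s}$ on $Z_0$. Both averaging operations are bounded in $\|\cdot\|$ and commute with $L$. Therefore

$$\|v-u\|\le C(\varepsilon+N^{-s}),\qquad\|\exp(t\xi_i')u-u\|\le C\varepsilon(R+|t|).\tag{9}$$

The $G$-translates of $v_N|_{Z_0}$ span a finite-dimensional complex space, on which the Casimir operator has norm at most $N^2$. Give this space an invariant Hermitian product. Each $\xi\in\mathfrak g$ then acts as a skew-Hermitian operator of norm at most $N|\xi|$. Let $W$ be the subspace of $J$-invariant vectors. It contains $u$ and is preserved by $L$.

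**Step 2: Directions that carry no high frequency.** Define the closed subgroup

$$\hat J=\{g\in G:\ gz\in Jz\text{ for all }z\in Z\},$$

with Lie algebra $\hat{\mathfrak j}$. Put $\mathfrak t_0=\mathfrak t\cap\hat{\mathfrak j}$, and let $n'\le n$ be the dimension of the principal $JT$-orbits in $Z$. We claim:

- (i) each $\xi\in\hat{\mathfrak j}\cap\mathfrak l$ acts on $W$ with norm at most $C_0|\xi|$, for a constant $C_0\ge1$;
- (ii) if $n'=n$, then $[\mathfrak l,\mathfrak l]\subset\hat{\mathfrak j}$;
- (iii) $\mathfrak t_0+\operatorname{span}(\bar\zeta_i)$ has codimension at most $n'-k$ in $\mathfrak t$.

We use three facts about a smooth action of a compact group on a connected manifold [28, Ch. IV]. A compact set meets finitely many orbit types. Principal orbits fill a dense open set. Every isotropy group contains a conjugate of the principal one.

For (i), note that $J$ and $\hat J$ have the same orbits. So $\hat{\mathfrak j}=\mathfrak j+\hat{\mathfrak j}_z$ at every point, where $\hat{\mathfrak j}_z$ is the isotropy algebra. On $Z_0$ these algebras lie in finitely many compact conjugacy classes. We can therefore write $\xi=\xi^1+\xi^2$ with $\xi^1\in\mathfrak j$, $\xi^2\in\hat{\mathfrak j}_z$ and $|\xi^2|\le C|\xi|$, uniformly in $z\in Z_0$.

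For $f\in W$ we have $\xi^1f=0$. The flow of $\xi^2$ fixes $z$ and acts linearly on the fiber there. Thus $|(\xi f)(z)|\le C_0|\xi|\,|f(z)|$. Applying this to eigenvectors of $\xi$ proves (i).

For (ii), let $z$ be principal for $JT$. The orbit $JTz$ has dimension $n$, so it is open and closed in the connected orbit $Gz$, and the two coincide. Given $g,g'\in L$, choose $t,t'\in T$ with $gz\in Jtz$ and $g'z\in Jt'z$. Since $L$ commutes with $JT$, both $gg'z$ and $g'gz$ lie in $Jtt'z$. Thus every commutator in $L$ moves $z$ within $Jz$. By density this holds for all $z$, which proves (ii).

For (iii), choose a $JT$-principal point $z$ at which the $\bar\xi_i$ have rank at least $k$. Suppose that $\zeta\in\mathfrak t$ satisfies $\zeta(z)=\xi^1(z)$ for some $\xi^1\in\mathfrak j$. At any other point $z'$, some $JT$-conjugate $\zeta-\operatorname{Ad}(g)\xi^1$ of $\zeta-\xi^1$ vanishes. Since $\zeta$ commutes with $\mathfrak j$, it follows that $\exp(t\zeta)z'\in Jz'$ for all $t$. Hence $\zeta\in\mathfrak t_0$.

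Evaluation at $z$ therefore identifies $\mathfrak t/\mathfrak t_0$ with $(\mathfrak j+\mathfrak t)z/\mathfrak jz$. The space $(\mathfrak j+\mathfrak t)z$ has dimension $n'$. Its subspace $\mathfrak jz+\operatorname{span}(\bar\zeta_i(z))$ contains all the $\bar\xi_i(z)$, so it has dimension at least $k$. This proves (iii).

Set $\gamma=2C_0/R$ if $n'=n$, and $\gamma=2N/R$ if $n'<n$. Use (i) and (ii) in the first case, and the bound $N|\xi|$ in the second. In both cases

$$\|w_i\|_{W\to W}\le\gamma/2,\qquad\gamma R\ge1,\qquad\gamma N^{n'-k}\le2C_0/\sqrt\nu.\tag{10}$$

**Step 3: The resonance lattice.** Decompose $W$ into weight spaces for $T$, on which $\zeta\in\mathfrak t$ acts as $\sqrt{-1}\,\lambda(\zeta)$. The weights $\lambda$ belong to a fixed lattice and satisfy $|\lambda|\le N$. Call a weight *resonant* if $|\lambda(\zeta_i)|\le\gamma$ for all $i$. The common kernel $\mathfrak t'$ of the resonant weights is the Lie algebra of a subtorus $T'$. Put $H=JT'$.

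Choose indices $I$ such that $(\bar\zeta_i)_{i\in I}$ is a basis of $\mathfrak t_0+\operatorname{span}(\bar\zeta_i)$ modulo $\mathfrak t_0$. Since $\zeta_i\to\bar\zeta_i$, the family $(\zeta_i)_{i\in I}$ is uniformly independent modulo $\mathfrak t_0$ for large $\nu$. By (i) and $\gamma\to0$, resonant weights have bounded restriction to $\mathfrak t_0+\operatorname{span}(\zeta_i:i\in I)$. By (iii), this space has codimension at most $n'-k$. Expanding minors in an adapted orthonormal basis shows that every wedge product of resonant weights has norm at most $CN^{n'-k}$.

Let $\lambda_1,\dots,\lambda_j$ be a maximal independent family of resonant weights. If $j=0$, then $\mathfrak t'=\mathfrak t$ contains the $\zeta_i$. Otherwise $\omega=\lambda_1\wedge\dots\wedge\lambda_j$ is a nonzero vector in an exterior power of the lattice, so $|\omega|\ge1/C$. The contraction $\zeta_i\lrcorner\,\omega$ is a sum of $j$ terms, each equal to $\pm\lambda_l(\zeta_i)$ times a wedge product of resonant weights. Hence, by (10),

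$$\operatorname{dist}(\zeta_i,\mathfrak t')=\frac{|\zeta_i\lrcorner\,\omega|}{|\omega|}\le C\gamma N^{n'-k}\longrightarrow0.$$

Since $\bar\xi_i-\bar\zeta_i\in\mathfrak j$, we conclude that $\operatorname{dist}(\bar\xi_i,\mathfrak h)\to0$.

**Step 4: Removing the other weights.** Fix a real Schwartz function $\varphi$ with integral one whose Fourier transform is supported in $[-\frac12,\frac12]$. Define

$$M_i=\int_{\mathbb R}\varphi(t)\exp(t\xi_i'/\gamma)\,dt.$$

These operators are uniformly bounded in $\|\cdot\|$. By (9) and (10), $\|M_iu-u\|\le C\varepsilon(R+1/\gamma)\le C\varepsilon R$.

Each $M_i$ preserves the weight spaces of $W$. On the space of weight $\lambda$, the eigenvalues of $\xi_i'/\sqrt{-1}$ are within $\gamma/2$ of $\lambda(\zeta_i)$. So $M_i$ vanishes on this space when $|\lambda(\zeta_i)|>\gamma$. It follows that $u'=M_1\cdots M_qu$ lies in $W$ and has only resonant weights. Thus $u'$ is $H$-invariant. Telescoping and (9) give

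$$\|v-v_H\|\le2\|v-u'\|\le C(N^{-s}+\varepsilon R)\le C\sqrt\nu\,\varepsilon^\theta.$$

Finally, undo the conjugation by $g_\nu$. The last bound is unchanged, and $\operatorname{dist}(\xi_i,\mathfrak h)\to0$ because $\xi_i\to\bar\xi_i$ and $g_\nu$ tends to the identity. This contradicts (8) for large $\nu$. ∎

### B.4 Proof of Theorem 4.1

Take the system (3) with $N=\lceil\varepsilon^{-1/(s+c)}\rceil$. Extend the reward to $\mathbb C^m$ by a fixed cutoff in the moduli of the action coordinates. The $C^s$ norm of the system is bounded independently of $N$. The $k$ constant fields

$$\sum_{j=1}^{c+1}N^{1-j}e_j,\qquad e_{c+2},\ \dots,\ e_n$$

are orthogonal, with norms between $1$ and $2$. Their residuals are pointwise at most $N^{-s-c}\le\varepsilon$. They therefore form an $\varepsilon$-approximate structure of rank $k$.

Suppose that $\mathcal M'\in\mathfrak M^s(B')$ satisfies $\|\mathcal M-\mathcal M'\|_{L^2(\rho)}<\frac14N^{-s}$. We show that for large $N$ its exact generators span a space of dimension at most $k-1$. This suffices, because $\|\cdot\|$ dominates the $L^2(\rho)$ norm and $N^{-s}/\varepsilon^\theta\to1$.

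**Harmonic coordinates.** Put $\bar Q=\int Q'\,d\mu$, and let $\varpi=(\det\bar Q)^{-1/2}$ be the volume density of the metric $\bar Q^{-1}$. The ellipticity bounds give

$$\|\varpi-1\|_{L^2}+\|\varpi\bar Q-I\|_{L^2}\le CN^{-s}.$$

Let $\chi_l$ be the periodic mean-zero solution of $\operatorname{div}\big(\varpi\bar Q(e_l+\nabla\chi_l)\big)=0$. The energy estimate and the Poincaré inequality give $\|\chi\|_{L^2}\le CN^{-s}$. The components of $y(x)=x+\chi(x)$ are $C^3$ and harmonic for $\bar Q^{-1}$.

Let $(X,Y)$ be an exact generator of $\mathcal M'$. Averaging over $a$ shows that $X$ commutes with the averaged generator. So $X$ is $C^2$ by elliptic regularity, and it is a Killing field of $\bar Q^{-1}$. Each $Xy_l$ is then periodic and harmonic, hence constant. Identifying $\mathfrak k$ with $\mathbb R^m$, we obtain a linear map

$$\Theta(X,Y)=(Xy,Y)\in\mathbb R^n.$$

This map is injective. Indeed, $y$ induces a degree-one map of the torus, so $dy$ is invertible on a nonempty open set. A Killing field that vanishes on such a set vanishes identically.

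**Each wave imposes a constraint.** Define $E_j(x,a)=\exp\big(\sqrt{-1}\,\lambda_j\cdot(y(x),a)\big)$, with $a$ in angle coordinates, and put $I_j=\int r'E_j\,\varpi\,d\rho$. The flow of $(X,Y)$ preserves $r'$ and $\varpi\,d\rho$. It multiplies $E_j$ by $\exp\big(\sqrt{-1}\,t\,\lambda_j\cdot\Theta(X,Y)\big)$. Thus $I_j\ne0$ forces $\lambda_j\cdot\Theta(X,Y)=0$.

We have $\int r\,e^{\sqrt{-1}\lambda_j\cdot z}d\rho=\frac12N^{-s}$. Also $\|r\|_\infty\le CN^{-s}$ and $\|E_j\varpi-e^{\sqrt{-1}\lambda_j\cdot z}\|_{L^2}\le CN^{1-s}$. Consequently

$$\big|I_j-\tfrac12N^{-s}\big|\le\tfrac14N^{-s}\|\varpi\|_{L^2}+CN^{1-2s}<\tfrac12N^{-s}$$

for large $N$, and every $I_j$ is nonzero. The image of $\Theta$ is therefore orthogonal to the $c+1$ independent vectors $\lambda_j$. Its dimension is at most $n-c-1=k-1$. ∎

### B.5 Proof of Theorem 5.1

Write $\mathcal L_H^a$ and $r_H$ for the generator and reward of $\mathcal M_H$. By the Evans–Krylov theory [21, Ch. 17], the HJB equation of $\mathcal M_H$ has a classical solution $V_H$ with $\|V_H\|_{C^2}\le C$, and this solution is the optimal value. It is unique by the maximum principle, and therefore $H$-invariant, as in [1]. The advantage

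$$A_H(x,a)=r_H(x,a)+\mathcal L_H^aV_H(x)-\beta V_H(x)$$

is continuous and $H$-invariant, and $\max_aA_H(x,a)=0$.

Put $w(x)=\max_{a\in\mathcal A}|\mathcal M-\mathcal M_H|(x,a)$. Theorem 3.2 gives $\|w\|_{L^d}\le C\varepsilon^\theta$.

Krylov's estimate [20, Ch. 2] applies to any Itô process with bounded coefficients and uniformly elliptic noise. It bounds the expected integral of $w$ up to the exit from a coordinate ball by $C\|w\|_{L^d}$. Apply it between the successive times $\tau_j$ at which the process leaves a ball of fixed small radius centered at its previous exit point. Since the coefficients are bounded, $\mathbb Ee^{-\beta\tau_j}$ decays geometrically. Summing gives, for every control and initial state,

$$\mathbb E_x\int_0^\infty e^{-\beta t}w(x_t)\,dt\le C\|w\|_{L^d}.$$

Now run any relaxed control $(\pi_t)$ in the original system, and apply Itô's formula to $e^{-\beta t}V_H(x_t)$. The expected return equals

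$$V_H(x)+\mathbb E_x\int_0^\infty e^{-\beta t}\int_{\mathcal A}\big(r+\mathcal L^aV_H-\beta V_H\big)(x_t,a)\,\pi_t(da)\,dt.$$

The innermost integrand differs from $A_H$ by at most $Cw$. Since $A_H\le0$, every control has return at most $V_H+C\varepsilon^\theta$. Every policy supported on $\{A_H=0\}$ has return at least $V_H-C\varepsilon^\theta$.

Choose a Borel maximizer $a^\star(x)$ of $A_H(x,\cdot)$. Let $\pi(\cdot\mid x)$ be the law of $h^{-1}a^\star(gx)$, where $(g,h)$ is Haar distributed on $H$. Invariance of Haar measure makes $\pi$ equivariant, and invariance of $A_H$ shows that it is supported on $\{A_H=0\}$. Hence

$$V_H-C\varepsilon^\theta\le V^\pi\le V^\star\le V_H+C\varepsilon^\theta.$$

Together with $V_H\circ g=V_H$, this proves the stated bounds.

In the mean-square case, $\mathcal M-\mathcal M_H$ is bounded in $C^s$ and has $L^2$ norm at most $C\varepsilon^\theta$ on a Lipschitz domain of dimension $d+m_0$. The Gagliardo–Nirenberg inequality gives $\|w\|_\infty\le C\varepsilon^{2s\theta/(2s+d+m_0)}$, and the same argument applies. ∎
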